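# Does Learning Improve Constraint Satisfaction? Worst-Case Validity in Structure Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2021) argue that enforcing constraints improves learning. We ask the converse: does maximum likelihood training on valid structures make an unconstrained model more likely to generate one? For permutations with single-site statistics, training never hurts, by van der Waerden's permanent inequality. For Latin squares we show that it can hurt every sparse model. An untrained model outputs a Latin square of order $n$ with probability at least $e^{-2n^2}$. For every Markov random field of average degree at most $n/\lambda$, we construct a training set of Latin squares that lowers this probability to $\lambda^{-(1-o(1))n^2}$. The exponent is optimal for bounded degree, and degree $\Theta(n)$ is necessary and sufficient to rule out a loss. Imposing the constraints only after training can also forfeit almost all of the log likelihood. Both failures occur, with optimal exponents, in the experiment design and route models of Ding et al.

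## 1. Introduction

Many generative models must produce objects that obey hard constraints. An agricultural experiment design, for example, should resemble earlier designs, and it must be a Latin square.

XOR-CD (Ding et al., 2021) builds such constraints into training, at the cost of calls to an NP oracle. A cheaper approach is to train without the constraints and discard invalid samples. Every training example is valid, so one might expect the model to absorb some of the constraints. At the least, it should be valid as often as before training.

In one case this expectation is a famous theorem. Fit independent positions to a set of permutations. The learned marginals form a doubly stochastic matrix, and a sample is valid with probability equal to its permanent. This is at least $n!/n^n$, the validity of the untrained model (Egorychev, 1981; Falikman, 1981).

We show that the expectation fails for the models that Ding et al. use.

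1. **Learning Can Destroy Validity.** For every Latin square model of bounded degree, the worst-case validity after training is $n^{-(1-o(1))n^2}$. To first order in the exponent, this is the chance of guessing one particular square.
2. **Sparse Models Cannot Avoid It.** Training can reduce validity for every model of average degree at most $cn$, for an absolute $c>0$. A model of degree $2(n-1)$ always learns the constraints exactly.
3. **Constraints Cannot Be Postponed.** Conditioning the trained model on validity can lose $(1-o(1))n^2\log n$ in log likelihood against constrained training. The loss never exceeds $n^2\log n$.

For routes, adding statistics on consecutive stops takes the worst-case validity from $n!/n^n$ down to $n^{-(1-o(1))n}$.

## 2. Preliminaries

### 2.1. Exponential Family Models

A structure assigns one of $n$ values to each of $m$ *sites*. Let $\Omega$ be the set of all $n^m$ assignments and $\mathcal X\subseteq\Omega$ the valid ones.

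A *model* consists of a graph $G$ on the sites and a collection of cliques of $G$, called *scopes*, that includes every single site. Its sufficient statistics $\phi$ are the indicators of all assignments to each scope. It has an unconstrained and a constrained version:

$$U_\theta(x)\propto e^{\theta^T\phi(x)}\ \text{ on }\Omega,\qquad P_\theta(x)\propto e^{\theta^T\phi(x)}\ \text{ on }\mathcal X.$$

A training set is a finite multiset of valid structures, with empirical distribution $\mu$. XOR-CD aims at

$$OPT=\sup_\theta\ \mathbb E_\mu[\log P_\theta(x)].$$

We compare against this value and do not use the convergence analysis of Ding et al.

### 2.2. Learning Without the Constraints

The *fitted model* $\hat U$ is the unique distribution of maximum entropy on $\Omega$ that has the marginals of $\mu$ on every scope. By maximum entropy duality (Della Pietra et al., 1997), it is also the unique maximizer of the likelihood in the closure of $\{U_\theta\}$, and

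$$\mathbb E_\mu[\log \hat U(x)]=-H(\hat U). \tag{1}$$

We study its validity, and its log likelihood once invalid samples are discarded:

$$\mathrm{val}=\hat U(\mathcal X),\qquad l_{post}=\mathbb E_\mu[\log \hat U(x\mid\mathcal X)]=-H(\hat U)-\log\mathrm{val}.$$

By (1), some training example has probability at least $e^{-H(\hat U)}\ge n^{-m}$. Also $OPT\le0$. Hence every model and training set satisfy

$$\mathrm{val}\ge n^{-m},\qquad OPT-l_{post}\le m\log n. \tag{2}$$

### 2.3. Latin Squares

Here the sites are the $m=n^2$ cells. There are at least $(n!)^{2n}/n^{n^2}$ Latin squares (van Lint & Wilson, 1992), so the untrained model $U_0$ has validity at least $e^{-2n^2}$.

We also view a square as a set of (row, column, symbol) triples. Rows, columns and symbols are *vertices*, and two vertices of different types form an *edge*. A Latin square covers every edge exactly once. A partial Latin square covers every edge at most once.

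**Theorem 1.** *(Evans, 1960) A partial Latin square that uses at most $N/2$ rows, $N/2$ columns and $N/2$ symbols extends to a Latin square of order $N$.*

## 3. Learning Can Destroy Validity

**Theorem 2.** *(main) There are absolute constants $C,\lambda_0$ such that the following holds for $\lambda_0\le\lambda\le n$. Take any model for Latin squares of order $n$ whose graph has average degree at most $n/\lambda$.*

*(i) Some training set has*
$$\mathrm{val}\le\left(\frac{C\log^7\lambda}{\lambda}\right)^{n^2}.$$
*The bound persists if each cell of the sample is independently redrawn uniformly with probability $\varepsilon\le e^{-\lambda^2}$.*

*(ii) Some training set has*
$$OPT-l_{post}\ge(1-o(1))\,n^2\log\lambda,$$
*where $o(1)\to0$ as $\lambda\to\infty$, uniformly in $n$ and in the model.*

By (2), both exponents are optimal whenever the average degree is $n^{o(1)}$. If all scopes have at most two cells, training sets of $O(n^4)$ squares suffice.

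### 3.1. Rigid Families

We need training examples that disagree almost everywhere, yet cannot be recombined into new valid structures.

**Definition 1.** A *family with $k$ states* is a map $F:\{0,\dots,k-1\}^B\to\mathcal X$ in which each site $v$ is either constant or has an *owner* $b(v)\in B$, meaning that $F(h)_v$ depends only on $h_{b(v)}$. The structures $F(h)$ are its *members*.

- A site is *injective* if it takes $k$ different values.
- A site is *free* if it is injective and no neighbor in $G$ has the same owner.
- The family is *rigid* if every valid structure that agrees on each scope with some member is itself a member.

**Lemma 1.** *Suppose a model has a rigid family with $k\ge2$ states and $f$ free sites. Then some training set has $\mathrm{val}\le k^{|B|-f}$. For every $\rho\in(0,1)$ with $\rho k$ an integer, some training set has*
$$OPT-l_{post}\ge\Big((1-\rho)f-|B|-\frac{m-f}{\rho}\Big)\log k-f\log\frac1\rho .$$

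The main difficulty is to achieve rigidity with $k$ close to the order of the square and almost every cell injective.

**Theorem 3.** *Let $q=4^t$ with $t\ge1$, let $k\ge2$, and let $N=3000q^2k$. There is a family of Latin squares of order $qN$ with $k$ states and at most $q^2$ owners, in which at least a $1-3/\sqrt q$ fraction of the cells are injective. Every Latin square contained in the union of its members is a member.*

The last property makes the family rigid for every model. Complete proofs are in the supplementary materials.

*Proof (sketch for Theorem 3).* Start with the $k$ shifted cyclic squares $r+c-h$ of order $N$. Reorder their first $k$ rows and columns so that each border cell takes only two values as $h$ varies. Forbidding $O(k^2)$ pairs of border entries forces the borders to agree on one shift. A sum of squares identity then forces that shift in every other cell.

Next, place independent copies of these squares in most blocks of a larger square. In the remaining blocks, we enforce each forbidden pair using only the Latin property. Each entry of the pair triggers a small exchange of triples, and the two exchanges compete for one triple. All exchanges for one copy fit on $O(k)$ vertices, so Theorem 1 completes the square. □

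### 3.2. Consequences

**The degree threshold is linear.** Fix $\lambda\ge\lambda_0$ with $C\log^7\lambda/\lambda<e^{-2}$. For $n\ge\lambda$, training can reduce the validity of every model of average degree at most $n/\lambda$, even when a small constant rate of noise is added. Conversely, take as scopes all pairs of cells in a common row or column. The degree is $2(n-1)$. No such pair is ever equal in the data, so $\mathrm{val}=1$.

**The minimum permanent of Latin squares.** For an $n\times n\times n$ array $A$, let $\mathrm{Per}_2(A)=\sum_L\prod_{\tau\in L}A_\tau$, where $L$ ranges over Latin squares. When $G$ is empty, $\mathrm{val}$ is $\mathrm{Per}_2$ of the mean of the training set. Theorem 2 and (2) give, for large $n$,

$$n^{-n^2}\ \le\min_{A\in\mathrm{conv}\{\text{Latin squares}\}}\mathrm{Per}_2(A)\ \le\ \left(\frac{C\log^7n}{n}\right)^{n^2}.$$

So no van der Waerden bound of the form $c^{n^2}$, with $c>0$, holds on this polytope.

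## 4. Related Work

Linial & Luria (2014) studied $\mathrm{Per}_2$ and noted that it vanishes on some nonnegative arrays whose line sums are all one. Those arrays are not averages of Latin squares, so they cannot arise from valid data.

For a different permanent, which sums over diagonals of $n$ entries, Dow & Gibson (1987) conjectured that the uniform array is the minimizer on the convex hull of the diagonals. Child & Wanless (2020) refuted this in odd dimensions by perturbing the uniform array. They also suggested studying analogous questions for the other multidimensional permanents, which include $\mathrm{Per}_2$. Barvinok & Samorodnitsky (2011) proved van der Waerden type bounds for complete hypergraphs whose weights are within a constant factor of each other. We know of no earlier $e^{-\omega(n^2)}$ upper bound for the minimum above, and of no result covering all sparse interaction graphs.

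Papay et al. (2022) showed for linear-chain CRFs that constrained training has likelihood at least that of constrained decoding, and gave examples with an unbounded gap. Kim (2026) studies constraint-aware training of autoregressive models. Theorem 2(ii) holds for every sparse model of a fixed task and identifies the leading constant at bounded degree.

Our tools have precedents. The forcing step resembles unique completion arguments for cyclic squares (Curran & van Rees, 1978). Encoding logic in Latin squares and three-way tables goes back to Colbourn (1984) and De Loera & Onn (2006). Those reductions may enlarge the instance polynomially, whereas our encoding must occupy a vanishing fraction of the cells. The route construction uses the sphere argument of Behrend (1946).

## 5. Applications

We now turn to the three tasks of Ding et al. All statements concern exact maximum likelihood and worst-case data. They do not predict the validity rates measured in that paper's small experiments.

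### 5.1. Dispatching Route Generation

A route visits $n$ cities in $m=n$ steps and is valid if it is a permutation. In the model of Ding et al., the scopes are the single steps and the pairs of consecutive steps.

**Theorem 4.** *For this model, some training set has $\mathrm{val}\le n^{-(1-o(1))n}$, and some training set has $OPT-l_{post}\ge(1-o(1))\,n\log n$. This holds whether or not the last and first steps count as consecutive.*

Both exponents are optimal by (2), and both failures are caused by the pair statistics. With single steps alone, $\mathrm{val}\ge n!/n^n$ and $OPT-l_{post}\le n$.

The second bound is the usual scaling argument. Scale the matrix $(e^{\theta_{ij}})$ to a doubly stochastic matrix $S$ (Sinkhorn, 1964). Then $P_\theta(x)=\prod_iS_{i,x_i}/\mathrm{per}\,S\le e^n\prod_iS_{i,x_i}$. The product is an unconstrained model, so its log likelihood is at most $-H(\hat U)\le l_{post}$.

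### 5.2. Optimal Experiment Design

The design model couples horizontally and vertically adjacent cells. Theorem 2 applies with $\lambda=n/4$. The worst-case validity is therefore $n^{-(1-o(1))n^2}$, and the worst-case likelihood loss is $(1-o(1))n^2\log n$.

### 5.3. Sequence-based Protein Homology Detection

Fix two sequences and consider the alignment model before its parameters are tied to features. Its sites are binary variables $z$, and every pair of sites is a scope. Each path constraint is a linear equation $a^Tz=c$. The expectation of $(a^Tz-c)^2$ depends only on pair marginals and is zero on the data. Hence $\mathrm{val}=1$: this dense model learns its constraints exactly.

## 6. Conclusion

Training on valid structures can make a sparse model far less valid than it was before training, and filtering its output can cost nearly all of the likelihood. This gives a worst-case justification for enforcing constraints during learning. We have not determined whether the factor $\log^7\lambda$ can be removed, or whether the exponent in Theorem 2 is optimal at degree $n^c$ for $0<c<1$.

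---

# Supplementary Materials

## A. Shifted Cyclic Squares

Let $k\ge2$ and $N\ge5k$. Index rows and columns by $\{0,\dots,N-1\}$ and symbols by $\mathbb Z_N$. For $0\le h<k$, put $\alpha_h(i)=(i+h)\bmod k$ if $i<k$, and $\alpha_h(i)=i$ otherwise. Define the Latin squares

$$L_h(r,c)=\alpha_h(r)+\alpha_h(c)-h \pmod N,$$

and let $T=\bigcup_hL_h$, as a set of triples.

In the *interior*, where $r,c\ge k$, the entry is $r+c-h$. On the *top border*, where the row $i$ and column $c$ satisfy $i<k\le c$,

$$L_h(i,c)=\begin{cases}c+i&\text{if }i+h<k\quad(\textit{high}),\\ c+i-k&\text{if }i+h\ge k\quad(\textit{low}).\end{cases}$$

The *left border* is the transpose of the top border. The remaining $k\times k$ cells form the *corner*.

For $c\in[k,N)$, let $c^+=c+k$ if $c+k<N$. Otherwise let $c^+$ be the element of $[k,2k)$ congruent to $c+1$ modulo $k$. The map $c\mapsto c^+$ runs through each residue class and then moves to the next, so it is a single cycle on $[k,N)$.

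The *forbidden pairs* are the following pairs of triples and their transposes:

- **(P1)** high at $(i,c)$ and low at $(i,c^+)$, for $1\le i<k$ and $N-k\le c<N$;
- **(P2)** low at $(i,2k)$ and high at $(i+1,2k)$, for $1\le i<k-1$.

They have four properties.

- **(a)** No $L_h$ contains a forbidden pair.
- **(b)** There are at most $2k^2$ pairs, and no triple belongs to two of them.
- **(c)** The two triples of a pair share exactly one vertex. In (P1) the symbols differ because they lie in $i+[-k,0)$ and $i+[0,k)$.
- **(d)** Every vertex involved has its label in $[-k,3k]$ modulo $N$ and belongs to at most $4k$ pairs. Indeed, a row or column with index below $k$ is in at most $k+2$ pairs. Any other row or column is in at most $2k$ border triples, and a symbol is in at most $4k$.

**Lemma 2.** *A Latin square $L\subseteq T$ that contains no forbidden pair equals some $L_h$.*

*Proof.* We use the following fact twice.

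$(*)$ Let $J$ be a finite set of integers and $z:J\times J\to\mathbb Z$. Suppose that $v\mapsto v+z(u,v)$ permutes $J$ for every $u$, and that $\sum_uz(u,v)=0$ for every $v$. Then $z=0$.

To see this, note that the first condition gives $\sum_v\big(2v\,z(u,v)+z(u,v)^2\big)=0$. Summing over $u$ leaves $\sum_{u,v} z(u,v)^2=0$.

*Borders.* If $L$ is high at $(i,c)$, then it is high at $(i,c^+)$. For $c+k<N$, a low entry there would repeat the symbol $c+i$. For the other columns, use (P1). Each row of the top border is therefore entirely high or entirely low.

Row $0$ is high, and by (P2) the low rows form a final segment. So $L$ agrees with some $L_h$ on the top border. Likewise it agrees with some $L_{h'}$ on the left border.

*Interior.* Write $L(r,c)=r+c-\eta(r,c)$ with $0\le\eta(r,c)<k$. The borders determine which symbols remain for the interior of each row and column. Thus

$$\{c-\eta(r,c)\}_{c\ge k}=\{c-h'\}_{c\ge k},\qquad \{r-\eta(r,c)\}_{r\ge k}=\{r-h\}_{r\ge k}.$$

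All these numbers lie in $[1,N)$, so the equalities hold in $\mathbb Z$ and not only modulo $N$. Summing $\eta$ by rows and by columns gives $h=h'$. Now $(*)$ applies to $z=h-\eta$, so $\eta\equiv h$.

*Corner.* For $i,j<k$, put $u=\alpha_h(i)$ and $v=\alpha_h(j)$. The symbols remaining in row $i$ show that $L(i,j)=u+a-h$, where $a$ runs through $[0,k)$ along the row. Similarly $L(i,j)=v+a'-h$, where $a'$ runs through $[0,k)$ along the column. Since $N>2k$, we have $u+a=v+a'$ in $\mathbb Z$. Apply $(*)$ to $z=a-v=a'-u$ to obtain $L(i,j)=u+v-h$. □

## B. Proofs

### B.1. Proof of Lemma 1

Let $\mu$ be the law of $F(h)$, where the $h_b$ are independent with a common rational distribution $p$. Partition the sites into the following parts: each free site alone, the set $W_b$ of non-free sites of each owner $b$, and the set of constant sites.

Two different parts that meet a common scope cannot have the same owner. Otherwise one of them would be a free site adjacent to a site with the same owner. So the marginal of $\mu$ on a scope is the product of its marginals on the intersections with the parts.

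It follows that the product of the marginals of $\hat U$ on the parts also matches $\mu$ on every scope. Its entropy is at least $H(\hat U)$, so by uniqueness it equals $\hat U$. Therefore

$$\hat U(F(h))=\prod_{v\text{ free}}p(h_{b(v)})\ \prod_{b}w_b(h_b), \tag{3}$$

where $w_b(j)$ is the probability under $\hat U$ that $W_b$ shows its pattern for state $j$.

By rigidity, every valid structure in the support of $\hat U$ is a member. For uniform $p$, each of the at most $k^{|B|}$ members has probability at most $k^{-f}$. This proves the first claim.

For the second, let $p(0)=\rho$, and give probability $1/k$ to each of $(1-\rho)k$ other states. Then

$$H(\hat U)\ge fH(p)\ge f(1-\rho)\log k.$$

Each site takes at most $k$ values, so (1) and (3) give

$$\rho\sum_b\log\frac1{w_b(0)}\ \le\ \sum_b\mathbb E\log\frac1{w_b(h_b)}\ =\ H(\hat U)-fH(p)\ \le\ (m-f)\log k.$$

Hence $\mathrm{val}\ge\hat U(F(0))\ge\rho^fk^{-(m-f)/\rho}$, and

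$$l_{post}\le-f(1-\rho)\log k+f\log\frac1\rho+\frac{m-f}\rho\log k.$$

Finally, send to $-\infty$ the parameter of every scope assignment that occurs in no member, and set the other parameters to zero. By rigidity, $P_\theta$ tends to the uniform distribution on the members. So $OPT\ge-|B|\log k$, and the claim follows. □

### B.2. Proof of Theorem 3

**Blocks.** Let $\Gamma=\mathbb Z_2^t\times\mathbb Z_2^t$, with elements written $x=(x_1,x_2)$. Split the rows, the columns and the symbols each into $q$ classes indexed by $\Gamma$. Label the $N$ vertices of each class by $\mathbb Z_N$.

Block $(x,y)$ consists of row class $x$, column class $y$ and symbol class $x+y$. Every edge lies in exactly one block. Call the block *main* if $x_1\ne0$ and $y_2\ne0$, and *spare* otherwise. Each main block carries its own copy of the squares $L_h$ and their forbidden pairs. The main blocks will be the owners.

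Call a vertex *active* if its label lies in $[-k,3k]$ modulo $N$. In every class, reserve for each main block a separate *pool* of $1296k$ inactive vertices, indexed by $\{0,1,2,3\}\times[0,324k)$. The active and reserved vertices of a class number at most $5k+1296q^2k\le N/2$.

**One gadget.** Consider a forbidden pair $\{\tau,\sigma\}$ in the main block $(x,y)$, and put $g=(x_1,y_2)$. We will choose *helper* triples $\tau',\sigma'$ from this block's pools in row class $x+g$, column class $y+g$ and symbol class $x+y+g$. They differ in the one coordinate where $\tau$ and $\sigma$ agree, and they agree in the other two. The gadget thus has four helper vertices.

For $\tau=(r,c,s)$ and $\tau'=(r',c',s')$, define

$$Y(\tau)=\{(r,c',s'),\,(r',c,s'),\,(r',c',s)\},$$
$$X(\tau)=\{(r',c,s),\,(r,c',s),\,(r,c,s'),\,(r',c',s')\}.$$

Define $Y(\sigma)$ and $X(\sigma)$ in the same way. The sets $X(\tau)$ and $\{\tau\}\cup Y(\tau)$ cover the same twelve edges, each once. The triples of $Y(\tau)$ lie in the blocks $(x,y+g)$, $(x+g,y)$ and $(x+g,y+g)$, all of which are spare.

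Suppose the common vertex of $\tau$ and $\sigma$ is the row; the other cases are symmetric. Then $\sigma=(r,\tilde c,\tilde s)$ and $\sigma'=(r'',c',s')$, so

$$Y(\sigma)=\{(r,c',s'),\,(r'',\tilde c,s'),\,(r'',c',\tilde s)\}.$$

Thus $Y(\tau)$ and $Y(\sigma)$ share one triple, and each has two *private* triples. By (c), these five triples are edge-disjoint. Their fifteen edges are the *gadget edges*, and each has a helper endpoint.

**Packing the gadgets.** Within each main block, assign distinct points $(u,v)\in[0,81k)^2$ to the forbidden pairs. Require that two pairs with a common vertex have different values of $u+jv$ for each $j\in\{0,1,2,3\}$.

A greedy assignment works. A pair has five vertices, so by (d) it meets at most $20k$ other pairs. Each of these excludes at most $4\cdot81k$ points. At most $2k^2$ points are already used, and

$$20k\cdot4\cdot81k+2k^2<(81k)^2.$$

Number the four helpers of a gadget $j=0,\dots,3$. Let helper $j$ be the vertex with index $(j,u+jv)$ in the appropriate pool.

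Two distinct points agree on at most one of the four linear forms. So two gadgets from the same block share at most one helper, and they share none if they share an active vertex. Gadgets from different blocks share no helper. Hence different gadgets have no gadget edge in common.

**The family.** The triples of all the sets $Y(\tau)$ now form a partial Latin square in each spare block, and they use only active and reserved vertices. Complete each spare block by Theorem 1, and let $\Phi$ be the union of these completions.

For a vector of states $h$, let $L(h)$ consist of $\Phi$ together with $L_{h_b}$ in each main block $b$. This is a Latin square. Call a triple *paired* if it belongs to a forbidden pair. Obtain $F(h)$ from $L(h)$ by replacing $\{\tau\}\cup Y(\tau)$ with $X(\tau)$ for every paired $\tau\in L(h)$. By (a), (b) and the packing, the removed sets are disjoint. So $F(h)$ is a Latin square.

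A cell that lies in main block $b$, or is a gadget edge of $b$, depends only on $h_b$. All other cells are constant. The interior cells of main blocks are injective, and they make up a fraction

$$(1-1/\sqrt q)^2(1-k/N)^2\ge1-3/\sqrt q$$

of the square.

**Rigidity.** Let $M\subseteq\bigcup_hF(h)$ be a Latin square. Each triple of $M$ is of one of three kinds: a triple of $\Phi$, an unpaired triple in a copy of $T$, or a triple of some $X(\tau)$.

Let $\gamma$ be a private triple of $Y(\tau)$. Each edge of $\gamma$ lies in only two triples of these kinds, namely $\gamma$ and one triple of $X(\tau)$. So the three triples of $X(\tau)$ that share an edge with $\gamma$ are all in $M$ if $\gamma\notin M$, and all absent otherwise. The two private triples give two such sets of three, which overlap and together cover $X(\tau)$. Hence $M$ contains either all of $X(\tau)$ or none of it.

Replace every $X(\tau)\subseteq M$ by $\{\tau\}\cup Y(\tau)$. The result is a Latin square $M'$ contained in the union of $\Phi$ and the copies of $T$. A paired triple $\tau$ lies in $M'$ exactly when $X(\tau)\subseteq M$.

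For a forbidden pair $\{\tau,\sigma\}$, the distinct triples $\tau'\in X(\tau)$ and $\sigma'\in X(\sigma)$ share an edge, so they are not both in $M$. Thus $M'$ contains no forbidden pair. By Lemma 2 it equals some $L_{h_b}$ on each main block $b$, and it equals $\Phi$ on the spare blocks. Therefore $M'=L(h)$ and $M=F(h)$. □

### B.3. Proof of Theorem 2

**Parameters.** Choose $q=4^t$ with $\log\lambda\le\sqrt q<2\log\lambda$. Let $k$ be the largest power of two such that

$$n_0:=3000q^3k\le\lambda/\log\lambda.$$

Then $k=\Theta(\lambda/\log^7\lambda)$. Write $n=an_0+n_1$ with $0\le n_1<n_0$. For large $\lambda$ we have $k\ge2$ and $a\ge\lfloor\log\lambda\rfloor\ge3$.

**Tiling.** Split the rows, the columns and the symbols each into $a$ groups of size $n_0$ and a remainder of size $n_1$. Take a Latin square $I$ of order $a$ with $I(i,i)=i$; such idempotent squares exist for every $a\ne2$. For $i\ne j$, place a copy of the family of Theorem 3 on row group $i$, column group $j$ and symbol group $I(i,j)$. Call these copies *tiles*, and give each tile its own owners.

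Fix a Latin square $K$ on the remainders. For each $i$, use Theorem 1 to extend $K$ to a Latin square on the three groups numbered $i$ together with the remainders. These entries are constant.

The result is a family of Latin squares of order $n$ with $|B|\le a^2q^2=O(n^2/\log\lambda)$. It is rigid for every model, because any Latin square in the union of its members restricts to a Latin square on each tile. At least a $1-3/a-3/\sqrt q$ fraction of the cells are injective.

**Separating neighbors.** Permute the rows and the columns of the family independently and uniformly at random. Two distinct cells differ in their row or their column, so they fall in the same tile with probability at most $n_0/n$. The graph $G$ has at most $n^3/(2\lambda)$ adjacent pairs. The expected number of cells with a neighbor in their own tile is therefore at most

$$n^2n_0/\lambda\le n^2/\log\lambda.$$

Fix permutations that achieve this bound. Then $f\ge(1-O(1/\log\lambda))\,n^2$.

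**Part (i).** Use uniform states. The proof of Lemma 1 shows that the tiles are independent under $\hat U$, and they stay independent after the noise.

Suppose tile $j$ has $f_j$ free cells. If none of its cells is redrawn and it has no repeated symbol in a row or column, then it is a member of its tile family. So the probability that it has no such repetition is at most

$$k^{q^2-f_j}+n_0^2\varepsilon\le2k^{q^2-f_j}.$$

Here we used $n_0^2e^{-\lambda^2}\le k^{-n_0^2}$, which holds for large $\lambda$. Multiplying over the tiles, and using $k\le\lambda$, bounds the validity by

$$2^{a^2}k^{a^2q^2-f}\le\big(O(1)/k\big)^{n^2}.$$

**Part (ii).** Apply Lemma 1 with $\rho=\lceil k/\sqrt{\log\lambda}\,\rceil/k$. Then $\rho=o(1)$, $(m-f)/\rho=o(n^2)$ and $\log(1/\rho)=o(\log k)$. Also $\log k=(1-o(1))\log\lambda$, which gives the bound.

**Size of the training set.** The quantities $\hat U$, $l_{post}$ and $OPT$ depend only on the scope marginals. If scopes have at most two cells, pairwise independent states therefore suffice.

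Identify the owners with distinct elements of a binary field whose size is between $n^2$ and $2n^2$. For each pair $(u,v)$ of field elements, take the member in which $h_b$ is given by the first $\log_2k$ bits of $u+bv$. For part (ii), then replace every state below $\rho k$ by $0$. This uses at most $4n^4$ squares. □

### B.4. Proof of Theorem 4

Let $d=\lceil\sqrt{\log n}\,\rceil$, $s=\lfloor(n/2)^{1/d}\rfloor$ and $\ell=\lfloor s/d^2\rfloor$. Squared norms in $\{0,\dots,\ell-1\}^d$ take at most $d\ell^2$ values. So some sphere about the origin contains a set $\Sigma$ of $k\ge\ell^{d-2}/d$ of these points, and

$$\log k\ge\log n-O(d\log d).$$

The elements of $\Sigma$ are the states.

Label $2s^d$ of the cities, and equally many steps, by $\{0,\dots,s-1\}^d\times\{1,2\}$. For $h\in\Sigma^2$, the route $F(h)$ visits city $(z+h_b\bmod s,\ b)$ at step $(z,b)$. The remaining steps visit the remaining cities in a fixed order.

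Call step $(z,b)$ *inner* if $z\in Z=\{0,\dots,s-\ell\}^d$, and *outer* otherwise. No coordinate wraps around at an inner step. Order the steps as follows:

1. the outer steps of copy 1;
2. the inner steps, alternating between the copies, starting with copy 2 and ending with copy 1;
3. the outer steps of copy 2;
4. the constant steps.

Every inner step is free, on the path and on the cycle. Hence $f\ge2|Z|=(1-O(1/d))\,n$.

To check rigidity, take a permutation that agrees with some member on every scope. Consecutive outer steps of copy $b$ use the same shift, so all outer steps of that copy use one shift $h_b$. Each inner step $(z,b)$ uses some shift $\eta(z)\in\Sigma$. The inner steps must visit exactly the unused cities $Z+h_b$ of their copy, so $\sum_{z\in Z}\eta(z)=|Z|\,h_b$. All shifts have the same norm, and therefore

$$\sum_{z\in Z}\|\eta(z)-h_b\|^2=2|Z|\,\|h_b\|^2-2\Big\langle\sum_{z\in Z}\eta(z),\,h_b\Big\rangle=0.$$

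The permutation is thus $F(h)$. Both claims follow from Lemma 1 with $|B|=2$ and $\rho=\lceil k/\sqrt d\,\rceil/k$. □
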